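# The Directed Interval Is a Type: with Universes and Resizing, Rzk Is Simplicial Type Theory plus One Axiom

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Riehl and Shulman's simplicial type theory (RSTT), the directed interval and the other shapes are not types. Work that needs them as types adds them by new rules or postulates.

We show that RSTT with univalent universes and propositional resizing already *defines* the interval as a type. This type is a set with a bounded total order, and functions out of it are equivalent to functions out of the shape. All shapes are represented by the evident subsets of its powers exactly when one axiom holds: *not every type is discrete*.

RSTT does not prove this axiom, but the declarative type theory of the proof assistant Rzk does. We prove that this is the only difference. With univalent universes and resizing, and for concrete shapes, Rzk proves an RSTT statement if and only if RSTT proves it from the axiom. The proof includes a direct semantics, in simplicial spaces, for Rzk's free-standing restrictions and coercion-free subtyping. The metatheorems assume countably many inaccessible cardinals.

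## 1 Introduction

In this paper, we determine how the shape layer of simplicial type theory behaves when universes are proper types. We study the theory RSTT of Riehl and Shulman [RS17] and declarative Rzk, its refinement by Kudasov, Sim, and Ahrens [KSA26]. A superscript $+$ denotes their extensions by univalent universes and propositional resizing (Section 2). Let ND, for *non-degeneracy*, be the statement that not every type is discrete. Comparing the theories by the RSTT statements they prove, we obtain

$$\mathrm{RSTT}^+\ \subsetneq\ \mathrm{RSTT}^+ + \mathrm{ND}\ =\ \mathrm{Rzk}^+ .$$

The reason is that $\mathrm{RSTT}^+$ can reconstruct its own interval as a type.

### 1.1 Background on Shapes and Types

Synthetic $\infty$-category theory is carried out in three formalisms.

In RSTT, a shape can be the domain of a function and nothing else. There are no functions into the interval $\mathbf 2$, no sums over it, and no identity types of its points.

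Rzk splits the extension types of RSTT into a function type over a shape and a *restriction* $A[\phi\mapsto a]$, and adds subtyping. It is conservative over RSTT on a fragment of derivations, with universes treated as notation [KSA26, §5]. A direct semantics for its restrictions is left open there, as is an account of directed higher inductive types [KSA26, §9].

The third formalism makes the interval a type, by an additional rule [BW23, §2.4] or by a postulate [GWB24]. Its theorems are therefore not, on their face, theorems of the other two.

### 1.2 This Paper: One Construction and One Axiom

We prove the following, for concrete cubes and topes.

1. **The interval is a type.** $\mathrm{RSTT}^+$ defines a totally ordered set $\mathbb I$ that represents $\mathbf 2$ (Theorem 3.4). Subsets of $\mathbb I^n$ represent the cubes and simplices, and under ND all shapes (Theorem 3.6). So a postulated strict interval can be replaced by a definition, in $\mathrm{RSTT}^+ +\mathrm{ND}$ and in $\mathrm{Rzk}^+$.
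2. **Rzk is stronger.** $\mathrm{Rzk}^+$ proves ND. Without further postulates, $\mathrm{RSTT}^+$ does not (Proposition 3.8).
3. **Rzk is sound.** $\mathrm{Rzk}^+$, without further postulates, has a model in simplicial spaces, subtyping included (Corollary 4.3).
4. **ND is the whole difference.** $\mathrm{Rzk}^+$ inhabits the translation of $T$ if and only if $\mathrm{RSTT}^+$ inhabits $\mathrm{ND}\to T$ (Theorem 5.1). There is no condition on the derivation.
5. **Directed cells add no strength.** If pushouts are postulated, item 4 remains true when $\mathrm{Rzk}^+$ is given non-recursive directed cell attachments with definitional computation rules (Theorem 6.1).

Item 1 is proved inside the type theory. The arguments that use models take place in ZFC with countably many inaccessible cardinals.

## 2 Review of RSTT and Declarative Rzk

### 2.1 RSTT with Universes

The theory $\mathrm{RSTT}^+$ is that of [RS17, §§2–3]. Its contexts $\Xi\mid\Phi\mid\Gamma$ list cube variables, topes, and typed variables. Topes are built from $\le,\equiv,\top,\bot,\wedge,\vee$. They obey the axioms of a *strict interval*: a total order with distinct least and greatest elements $0$ and $1$.

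The type formers are $\Pi$, $\Sigma$, and unit types with definitional $\eta$, identity types, and extension types $\langle\prod_{t\mid\psi}A\,|^\phi_a\rangle$. Every type belongs to one of the non-cumulative universes $\mathcal U_0:\mathcal U_1:\cdots$. Each former lands in the largest universe of its arguments. Each universe has a unit type, so types can be lifted. We regard the theory as algebraic, with fully annotated terms, and define interpretations by initiality.

We postulate function extensionality, relative function extensionality [RS17, Axiom 4.6], univalence, and *resizing*: every proposition is equivalent to one in $\Omega:=\sum_{P:\mathcal U_0}\mathsf{isProp}(P)$ [UF13, §3.5]. We resize silently. The empty type $\mathbf 0$, disjunction, and propositional truncation are defined impredicatively.

We also allow any countable list of *further postulates*, that is, closed constants. These may include inductive and higher inductive types with propositional computation rules.

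Two restrictions matter. First, cubes and topes are *concrete*: there are no abstract cube or tope parameters, so each cube is identified with some $\mathbf 2^n$. Second, as in [RS17, Fig. 4], the topes of an extension type mention only its bound variable.

### 2.2 Rzk with Universes

The theory $\mathrm{Rzk}^+$ is declarative Rzk [KSA26, §4 and App. G] with the same universes. It replaces extension types by two formers, whose topes may mention all cube variables in scope:

- the *shape-$\Pi$* $\prod_{t:\{\mathbf 2^n\mid\psi\}}A$, with $\beta$ and $\eta$;
- the *restriction* $A[\phi\mapsto a]$, whose terms are the terms of $A$ definitionally equal to $a$ under $\phi$, with $A[\bot\mapsto\mathsf{rec}_\bot]\equiv A$.

Subsumption leaves terms unchanged. Subtyping is generated by conversion, transitivity, weakening or dropping a restriction, the congruences for $\Pi$, $\Sigma$, and shape-$\Pi$ (contravariant in function domains), and case splits on topes.

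Abstractions, applications, pairs, and projections are unannotated. The unit element, $\mathsf{refl}$, and $\mathsf J$ carry their type arguments. Each rule has the well-formedness of its constituents among its premises.

The translation $\tau$ erases annotations and sends $\langle\prod_{t\mid\psi}A\,|^\phi_a\rangle$ to $\prod_{t:\{\mathbf 2^n\mid\psi\}}\tau A[\phi\mapsto\tau a]$. The postulates of $\mathrm{Rzk}^+$ are the translations of those of $\mathrm{RSTT}^+$, together with relative function extensionality for topes with ambient variables. The translation preserves derivability [KSA26, §5.1]; the added rules for universes and constants translate to themselves.

### 2.3 Reasoning with Topes

We use freely that $\prod_{t\mid\phi}$ commutes with $\Pi$, has pointwise identity types, and preserves equivalences and homotopy levels [RS17, §4]. There are definitional isomorphisms [RS17, Thms. 4.4 and 4.5], the first for $\phi\vdash\psi$:

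$$\textstyle\prod_{t\mid\psi}A\ \cong\ \sum_{a:\prod_{t\mid\phi}A}\langle\prod_{t\mid\psi}A\,|^\phi_a\rangle,\qquad
\langle\prod_{t\mid\phi\vee\psi}A\,|^\phi_a\rangle\ \cong\ \langle\prod_{t\mid\psi}A\,|^{\phi\wedge\psi}_a\rangle. \tag{1}$$

**Lemma 2.1 (Cases).** *A family of propositions over $\phi\vee\psi$ has a section if it has one over $\phi$ and one over $\psi$.*

*Proof.* The family is contractible over $\psi$. By relative function extensionality, the first section, restricted to $\phi\wedge\psi$, extends to $\psi$. Now apply (1). ∎

As with the connections of [RS17, Prop. 3.5], we may apply a function on a shape to an expression in $\min$ and $\max$ that lands in that shape. The result is defined by $\mathsf{rec}_\vee$ over the orderings of the variables. Under each ordering the expression is an ordinary point, and the branches agree on overlaps. Definitional equality can be checked one ordering at a time, so identities of total orders hold definitionally for such applications.

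A conjunction $\phi$ of inequalities generates a preorder $\preceq$ on $\{0,1,t_1,\dots,t_n\}$, with $0$ least and $1$ greatest. Call $\phi$ *convex* if $1\not\preceq0$. Cubes and simplices are convex. For convex $\phi$, put

$$\rho_i(t):=0\ \text{ if } t_i\preceq0,\qquad \rho_i(t):=\max\{a\mid a\preceq t_i\}\ \text{ otherwise}. \tag{2}$$

In any bounded total order, $\rho(t)$ satisfies $\phi$. Indeed, $t_i\preceq t_j$ gives $\rho_i\le\rho_j$, and $1\preceq t_j$ gives $\rho_j=1$. If $t$ already satisfies $\phi$, then $\rho(t)=t$.

## 3 Shapes as Types

Until Section 3.4 we work inside $\mathrm{RSTT}^+$.

### 3.1 An Identity Type for Points

For $s,t:\mathbf 2$, define the proposition

$$s\approx t\ :=\ \textstyle\prod_{P:\mathbf 2\to\Omega}\big(P(s)\to P(t)\big),$$

and let $\mathsf r:s\approx s$ be the evident proof. On $\mathbf 2^n$ we read $\approx$ coordinatewise. Changing one coordinate at a time shows that $s\approx t$ gives $P(s)\to P(t)$ for all $P:\mathbf 2^n\to\Omega$.

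By definition, $\approx$ transports only propositions. The key observation is that the order makes it transport all types.

**Lemma 3.1 (Transport).** *Let $s:\mathbf 2^n$, $C:\mathbf 2^n\to\mathcal U_i$, and $c:C(s)$. There is $h:\prod_t\big(s\approx t\to C(t)\big)$ with $h(s,\mathsf r)=c$.*

*Proof.* Let $m(s,u,t)$ be the coordinatewise median, an expression in $\min$ and $\max$. It clamps $u$ between $s$ and $t$, so

$$m(s,s,t)=m(s,u,s)=s,\qquad m(s,t,t)=t,\qquad m(s,m(s,u,t),t)=m(s,u,t).$$

These equations make the following definitions well typed:

$$\begin{aligned}
F(t)&:=\textstyle\sum_{f:\prod_u C(m(s,u,t))}\big(f(s)=c\big),\\
\varepsilon_t(f,p)&:=\big(\lambda u.\,f(m(s,u,t)),\ p\big)\ :\ F(t),\\
G(t)&:=\textstyle\sum_{z:F(t)}\big(\varepsilon_t(z)=z\big).
\end{aligned}$$

We have $\varepsilon_s(f,p)\equiv(\lambda u.\,f(s),p)$. Thus $\varepsilon_s$ factors through the contractible type $\sum_{x:C(s)}(x=c)$, and is homotopic to the constant map at some $z_0$. Hence $G(s)\simeq\sum_z(z_0=z)$ is contractible.

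Contractibility is a proposition, so $G(t)$ is contractible whenever $s\approx t$. Let $((f,p),q)$ be its centre, and let $h$ return $f(t):C(t)$. At $s$, the component $p$ proves $h(s,\mathsf r)=c$. ∎

Passing to fixed points is essential, since $F(s)$ contains every arrow of $C(s)$ out of $c$.

### 3.2 The Interval

Write $\{s\}:=\lambda t.\,(s\approx t)$. Define $\mathbb I:\mathcal U_1$ as the image of $s\mapsto\{s\}$:

$$\mathbb I:=\textstyle\sum_{S:\mathbf 2\to\Omega}\ \prod_{P:\Omega}\Big(\big(\prod_{s:\mathbf 2}(S=\{s\}\to P)\big)\to P\Big).$$

Let $\iota:\mathbf 2\to\mathbb I$ send $s$ to $\{s\}$, and write $\iota$ also for $\mathbf 2^n\to\mathbb I^n$. Three facts follow directly.

- $\mathbb I$ is a set, being a subtype of $\mathbf 2\to\Omega$.
- *Covering.* A proposition holds for all $x:\mathbb I^n$ if it holds for all $\iota s$.
- $\iota s=\iota t$ holds if and only if $s\approx t$. Forwards, evaluate $\{s\}=\{t\}$ at $t$. Backwards, use the predicate $\lambda u.\,(\iota s=\iota u)$.

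For a tope $\phi$ over $\mathbf 2^n$, an element $x:\mathbb I^n$, and a type $A$, put

$$O_\phi(x,A):=\textstyle\prod_{t\mid\phi}(x=\iota t\to A).$$

Say that $\phi$ is *good at $x$* if the constant map $A\to O_\phi(x,A)$ is an equivalence for all $A$. For $A$ in a given universe, this is a proposition.

**Lemma 3.2.** *A convex tope $\phi$ is good at $\iota s$ for every point $s$ of $\phi$.*

*Proof.* Lemma 3.1 also holds for a family $C$ over $\phi$: apply it to $C\circ\rho$, with $\rho$ from (2), and restrict to $\phi$.

Evaluation at $(s,\mathsf{refl})$ is a left inverse of the constant map. For the other composite, let $g:O_\phi(\iota s,A)$ and put

$$C(t):=\textstyle\prod_{w:\iota s=\iota t}\ g(s,\mathsf{refl})=g(t,w).$$

Since $\mathbb I^n$ is a set, $C(s)$ is inhabited. By transport, so is $C(t)$ whenever $\iota s=\iota t$. By extensionality, $g$ is the constant map at $g(s,\mathsf{refl})$. ∎

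**Lemma 3.3.** *Let $X\subseteq\mathbb I^n$ be a subtype that contains $\iota t$ for all points $t$ of $\phi$. If $\phi$ is good at every $x\in X$, then $\prod_{x:X}C(x)\to\prod_{t\mid\phi}C(\iota t)$ is an equivalence for every family $C$.*

*Proof.* The map is the composite

$$\textstyle\prod_{x:X}C(x)\ \simeq\ \prod_{x:X}O_\phi(x,C(x))\ \simeq\ \prod_{t\mid\phi}\prod_{x:X}\big(x=\iota t\to C(x)\big)\ \simeq\ \prod_{t\mid\phi}C(\iota t).\quad∎$$

**Theorem 3.4 (The interval is a type).** *In $\mathrm{RSTT}^+$, for every family $C$ over $\mathbb I^n$ in any universe, composition with $\iota$ is an equivalence*

$$\textstyle\prod_{x:\mathbb I^n}C(x)\ \simeq\ \prod_{t:\mathbf 2^n}C(\iota t).$$

*The set $\mathbb I$ is totally ordered, with least element $\iota0$ and greatest element $\iota1$, and $\iota$ preserves $\min$ and $\max$.*

*Proof.* By Lemma 3.2 and covering, $\top$ is good everywhere, so Lemma 3.3 gives the equivalence.

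In particular, $\iota\min(s,t)$ and $\iota\max(s,t)$ extend to operations $\mathbb I^2\to\mathbb I$. The laws of a bounded lattice are propositions and hold on the image of $\iota$, so they hold by covering. Define $x\le y$ as $\min(x,y)=x$. Under the tope $s\le t$ we have $\iota s\le\iota t$. Totality follows from Lemma 2.1 and covering. ∎

We have not shown that the endpoints differ. Define

$$\mathrm{ND}\ :=\ (0\approx1)\to\mathbf 0 .$$

A type $A$ is *discrete* [RS17, §7] if the maps $(x=y)\to\hom_A(x,y)$ are equivalences. On total spaces, this says that $A\to(\mathbf 2\to A)$ is an equivalence.

**Corollary 3.5.** *For each $i\ge1$, ND is equivalent to the statement that not every type in $\mathcal U_i$ is discrete.*

*Proof.* If $0\approx1$, then $\mathbb I$ is contractible, so every type is discrete by Theorem 3.4. If $\Omega$ is discrete, then every $P:\mathbf 2\to\Omega$ is constant, so $0\approx1$. ∎

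### 3.3 General Shapes

Reading a tope $\phi$ in the ordered set $\mathbb I$ gives a predicate $[\phi]:\mathbb I^n\to\Omega$, and a subtype $|\phi|\subseteq\mathbb I^n$. By induction on $\phi$, using Lemma 2.1 for disjunctions, $\iota$ sends points of $\phi$ into $|\phi|$.

**Theorem 3.6 (Shapes are types).** *In $\mathrm{RSTT}^+$, suppose that $\phi$ is convex or that ND holds. Then for every family $C$ over $|\phi|$, composition with $\iota$ is an equivalence*

$$\textstyle\prod_{x:|\phi|}C(x)\ \simeq\ \prod_{t\mid\phi}C(\iota t).$$

*Conversely, this equivalence for the tope $0\equiv1$ implies ND.*

*Proof.* Call $\phi$ *good* if it is good at every $x\in|\phi|$. By Lemma 3.3, it suffices to show that $\phi$ is good.

*Convex topes.* Let $x\in|\phi|$. By covering we may assume $x=\iota s$. Then $x=\rho(x)=\iota(\rho(s))$, and Lemma 3.2 applies.

*Other conjunctions.* From now on assume ND. If $1\preceq0$, then $[\phi](x)$ implies $\iota0=\iota1$. So $|\phi|$ is empty and $\phi$ is good. The same holds for $\bot$.

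*Disjunctions.* If $\chi$ is good, then for *every* $x:\mathbb I^n$ the map

$$\big([\chi](x)\to A\big)\ \to\ O_\chi(x,A) \tag{3}$$

is an equivalence. Indeed, goodness identifies the source with $[\chi](x)\to O_\chi(x,A)$. This is equivalent to $O_\chi(x,A)$, because $[\chi](x)$ is contractible under the binders of $O_\chi$.

Suppose $\phi$, $\psi$, and $\phi\wedge\psi$ are good, and let $x\in|\phi\vee\psi|$. The goal is a proposition, so by symmetry we may assume $[\phi](x)$. Then (3) shows that $O_\psi(x,A)\to O_{\phi\wedge\psi}(x,A)$ is an equivalence. By (1), every fibre of $O_{\phi\vee\psi}(x,A)\to O_\phi(x,A)$ is a fibre of that map, hence contractible. So $O_{\phi\vee\psi}(x,A)\simeq O_\phi(x,A)\simeq A$, compatibly with the constant maps.

Every tope is equivalent to a disjunction of $k$ conjunctions of inequalities, with an equivalent predicate. We induct on $k$. If $\phi$ has $k$ disjuncts and $\psi$ has one, then $\phi\wedge\psi$ has $k$, so the previous paragraph gives the step.

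*The converse.* For the tope $0\equiv1$, take $C:=\mathbf 0$. The right side is inhabited by $\mathsf{rec}_\bot$, and the left side is equivalent to ND. ∎

**Corollary 3.7.** *Assume ND, and let $A$ be a family over a tope $\psi$.*

1. *Up to identification, $A=\hat A\circ\iota$ for a family $\hat A$ over $|\psi|$. For $\phi\vdash\psi$, the extension types of $A$ are equivalent to the fibres of $\prod_{|\psi|}\hat A\to\prod_{|\phi|}\hat A$.*
2. *For any tope $\phi$, the map $\prod_{t\mid\psi}\big([\phi](\iota t)\to A(t)\big)\to\prod_{t\mid\psi\wedge\phi}A(t)$ is an equivalence.*

*Proof.* Obtain $\hat A$ from Theorem 3.6, with $C$ constant at a universe. Part 1 follows from the theorem and (1). In part 2, the theorem identifies both sides with $\prod_{|\psi\wedge\phi|}\hat A$, compatibly with the map. ∎

Thus a development that postulates a strict interval as a type can be instantiated at $\mathbb I$. By part 1, its hom-types and its Segal and Rezk conditions are then equivalent to those of RSTT.

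### 3.4 Rzk Proves Non-Degeneracy

**Proposition 3.8.** *$\mathrm{Rzk}^+$ proves ND. Without further postulates, $\mathrm{RSTT}^+$ does not.*

*Proof.* In $\mathrm{Rzk}^+$, put $C(t):=\sum_{P:\Omega[t\equiv1\mapsto\mathbf 0]}P$. The type $C(0)$ is inhabited by the true proposition, since the restriction is vacuous. In $C(1)$ the first component computes to $\mathbf 0$, so $C(1)\to\mathbf 0$. The truncation of $C$ is a predicate that refutes $0\approx1$.

For $\mathrm{RSTT}^+$, take the model of univalent type theory in simplicial sets and Kan fibrations [KL21], where resizing holds. Interpret $\mathbf 2$ by the strict interval $\Delta^1$. Extension types are taken along fixed monomorphisms. By the pushout-product axiom they are fibrations, and trivial ones for contractible families (cf. [RS17, App. A]). A map $\Delta^1\to\Omega$ is an identification of its endpoints. So $0\approx1$ holds in this model, while $\mathbf 0$ is empty. ∎

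## 4 A Direct Semantics for Rzk

Let $\mathcal C$ be a countable category, and let $I$ be a strict interval in presheaves of sets on $\mathcal C$. Let $\mathcal E$ be the category of simplicial presheaves on $\mathcal C$ with the injective model structure. Its cofibrations are the monomorphisms.

We use the following results of Shulman [Shu19, §§5, 6, 8]. The fibrations of $\mathcal E$ model $\Sigma$, $\Pi$, and identity types, with function extensionality. For each sufficiently large inaccessible $\kappa$, a fibrant univalent universe classifies the fibrations with $\kappa$-small fibres. A classifying map given on a subobject of the base extends to the whole base (*realignment*). Fix such cardinals $\kappa_0<\kappa_1<\cdots$.

We define every operation *generically*: once, over the object that classifies its arguments. All other instances are pullbacks, so the operation is strictly stable under substitution. We leave implicit the isomorphism between a fibration and its pullback from a universe.

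A trivial cofibration is levelwise bijective on components. Hence every map of presheaves of sets is a fibration. So is the inclusion of a *replete* subobject, that is, a levelwise union of components. Topes define replete subobjects. The image of any family of propositions is also replete, so a mere property cuts out a fibrant strict subtype.

We interpret the shape-$\Pi$ as the dependent product along the family of sets $\{t\in I^n\mid\psi\}$, which is a fibration. We interpret $X[\phi\mapsto x]$ as the strict fibre over $x$ of $X\to X^\phi:=\prod_\phi X$.

**Lemma 4.1.** *If $X\to G$ is a fibration and $\phi$ is a tope on $G$, then $X\to X^\phi$ is a fibration. Hence $X[\phi\mapsto x]$ is a fibration over $G$, equivalent to the homotopy fibre.*

*Proof.* Let $A\to B$ be a trivial cofibration over $G$. Its restriction $A|_\phi\to B|_\phi$ is one too, because $\phi$ is replete. By pushout and two-out-of-three, so is $A\cup B|_\phi\to B$. A lifting problem for $X\to X^\phi$ against $A\to B$ transposes to one for $X\to G$ against this map. ∎

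Both formers therefore preserve contractible types. This validates relative function extensionality, also for topes with ambient variables.

Given universes $\mathsf V_i$, a *closed system* is a sequence of replete subobjects $\mathsf W_i\subseteq\mathsf V_i$, closed under the formers of $\mathrm{Rzk}^+$, with $\mathsf W_i\in\mathsf W_{i+1}$. Together with a global section for each postulate, it interprets $\mathrm{RSTT}^+$ compositionally. Here $\mathcal U_i$ is read as $\mathsf W_i$, and extension types as in $\tau$.

**Theorem 4.2 (Soundness).** *There are fibrant univalent universes $\mathsf V_i$ of $\kappa_i$-small fibrations, and formers on them, with the following property. Every closed system, with sections for the postulates, gives a sound interpretation of $\mathrm{Rzk}^+$. It is independent of derivations, and on $\tau$-images it agrees with the interpretation of $\mathrm{RSTT}^+$.*

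The difficulty is that subsumption is silent, while narrowing the domain of a function changes its denotation. Appendix A gives the proof.

**Corollary 4.3.** *$\mathrm{Rzk}^+$ without further postulates has a model in simplicial spaces.*

*Proof.* Take $\mathcal C=\Delta$, $I=\Delta^1$, and $\mathsf W_i=\mathsf V_i$. Resizing holds because a proposition is equivalent to its image, which is small. ∎

## 5 From Rzk to RSTT: Conservativity up to One Axiom

**Theorem 5.1.** *Fix any further postulates, and let $T$ be an $\mathrm{RSTT}^+$ type in any context. Then $\mathrm{Rzk}^+$ inhabits $\tau T$ in the translated context if and only if $\mathrm{RSTT}^+$ inhabits $\mathrm{ND}\to T$.*

The "if" direction follows by translating the proof and applying Proposition 3.8. For the converse, we add ND to the postulates and build a closed system from the syntax. Its universes contain the types that arise from syntactic types. Corollary 3.7 is what makes them closed under restrictions.

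### 5.1 The Syntactic Site

Let $\mathcal T$ be the category of contexts and substitutions of $\mathrm{RSTT}^+ +\mathrm{ND}$, modulo definitional equality. We write $e.A$ and $e.\phi$ for the extensions of $e$ by a type and by a tope. For a type $A$ over $e=(\Xi\mid\Phi\mid\Gamma)$, let $\prod_eA$ be the closed type $\prod_{\Xi\mid\Phi}\prod_\Gamma A$.

Call a convex tope a *simplex* if its preorder is total. The quotient of that preorder is a strict interval. By induction on topes, a tope holds in this quotient exactly when the simplex entails it. So a simplex is consistent, and entails a disjunction only if it entails a disjunct.

Every tope is equivalent to a finite disjunction of simplices, and the conjunction of two simplices is a simplex or inconsistent. Induction on the number of disjuncts gives *shape induction*: a property of topes up to equivalence always holds if it holds for $\bot$ and for simplices, and passes from $\phi,\psi,\phi\wedge\psi$ to $\phi\vee\psi$.

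Let $\mathcal C\subseteq\mathcal T$ be the full subcategory of contexts whose tope part is equivalent to a simplex. It contains the empty context $\diamond$. Let $Ne$ be the presheaf $\mathcal T(-,e)$ on $\mathcal C$. Then $N$ sends $\bot,\vee,\wedge$ to the empty presheaf, unions, and intersections. So $I:=N(t:\mathbf 2)$ is a strict interval, and Section 4 applies.

The terms of $\mathcal U_i$ form a presheaf of sets $\mathsf{Ty}_i$. Their terms form a family $\mathsf{Tm}$ over it. By shape induction and the rules for $\mathsf{rec}_\bot$ and $\mathsf{rec}_\vee$, terms over any $e\in\mathcal T$ are exactly sections over $Ne$. Hence $\mathsf{Tm}$ takes $\Pi$-, $\Sigma$-, and extension types to the corresponding strict constructions on sets.

Let $\bigcirc$ be the nullification modality [RSS20] at the sets $\mathsf{Tm}(K)$, for $K$ provably contractible. Thus $X$ is *modal* if each $X\to X^{\mathsf{Tm}(K)}$ is an equivalence. A *unit* is a map $F\to X$ that exhibits $X$ as $\bigcirc F$. We use these facts:

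- modal types are closed under $\Sigma$, identity types, and arbitrary products;
- for a unit $F\to X$, restriction is an equivalence on sections of any modal family over $X$;
- $\mathsf{Tm}(K)\to1$ is a unit when $K$ is provably contractible.

We take $\kappa_0$ so large that the countably many families below made from $\mathsf{Tm}$ and $\bigcirc$ are small. Appendix B proves the next lemma.

**Lemma 5.2.**

(a) *Every unit is surjective.*

(b) *A product of units $\mathsf{Tm}(B(u))\to Y(u)$ is a unit, when $u$ ranges over some $\mathsf{Tm}(A)$ or over a fixed shape.*

(c) *$\bigcirc$ preserves the fibre sequences $\mathsf{Tm}(B(a))\to\mathsf{Tm}(\sum_AB)\to\mathsf{Tm}(A)$.*

(d) *If $\prod_eA\to\prod_{e.\phi}A$ is provably an equivalence, then so is the restriction of sections of $\bigcirc\mathsf{Tm}(A)$ from $Ne$ to $N(e.\phi)$.*

### 5.2 Relating Syntax and Semantics

We now reason in the type theory of $\mathcal E$. A relation $R:\mathsf{Tm}(A)\to X\to\mathsf V_i$ is *functional* if each $\sum_xR(a,x)$ is contractible. It then determines a map $\mathsf{Tm}(A)\to X$. Write $R:A\rhd X$ if $R$ is functional and this map is a unit. This is a mere property of $R$.

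Let $\mathsf W_i\subseteq\mathsf V_i$ be the replete subobject of those $X$ for which there merely exist $A:\mathsf{Ty}_i$ and $R:A\rhd X$.

**Lemma 5.3.** *Each type former of $\mathrm{RSTT}^+$ takes related arguments to related results, and $\mathcal U_i\rhd\mathsf W_i$. The relations support the term formers, with their definitional equations.*

*Proof.* Let $R:A\rhd X$, with unit $\eta$. The unit type gets the trivial relation.

*Sums.* Let $B$ and $Y$ be families over $A$ and $X$. Suppose we have functional relations $Q_r$ between $B(a)$ and $Y(x)$, for $r:R(a,x)$. Relate $(a,b)$ to $(x,y)$ by $\sum_rQ_r(b,y)$. This relation is functional, with a map $(a,b)\mapsto(\eta a,\eta_ab)$. We claim:

$$\text{the total map is a unit if and only if every }\eta_a\text{ is a unit.} \tag{4}$$

If the $\eta_a$ are units, then each $Y(x)$ is modal by Lemma 5.2(a), so $\sum_XY$ is modal. Its universal property follows by currying. Conversely, if the total map is a unit, then its square over $\eta$ is the naturality square of $\bigcirc$. Lemma 5.2(c) shows that the maps on fibres are units.

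*Products.* Suppose $Q_r:B(a)\rhd Y(x)$. Relate $f$ to $g$ by $\prod_{a,x,r}Q_r(fa,gx)$. This is equivalent to the graph of

$$\textstyle\prod_a\mathsf{Tm}(B(a))\ \to\ \prod_aY(\eta a)\ \simeq\ \prod_xY(x),$$

which is a unit by Lemma 5.2(b).

*Extension types.* Let $R_t:A(t)\rhd X(t)$ over $\psi$, with boundaries related by $r_t:R_t(a_t,x_t)$ over $\phi$. Relate $f$ to $g$ by

$$\textstyle\prod_{t\mid\psi}R_t(ft,gt)[\phi\mapsto r_t].$$

This is functional by relative function extensionality. With empty boundary, its map is a unit by Lemma 5.2(b). This applies to both $\prod_\psi$ and $\prod_\phi$. The general case follows from (4) and the first isomorphism of (1).

In these three cases the relation is a strict sum, product, or extension type. So the usual pairing, abstraction, and elimination operations satisfy $\beta$, $\eta$, and the boundary equation strictly.

*Identity types.* Fix $r:R(a,x)$. Let $D$ be the type of tuples $(b,p,y,q)$ with $p:\mathsf{Tm}(a=b)$ and $q:R(b,y)$. It is pointed by $z_0=(a,\mathsf{refl},x,r)$. It is equivalent to $\mathsf{Tm}(\sum_b a=b)$, so every map from $D$ to a modal type is homotopic to a constant.

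Applying this to the projection to $y$ gives $h:\prod_{(b,p,y,q):D}(x=y)$, which we normalise so that $h(z_0)=\mathsf{refl}$. Relate $p$ to $p':x=y$ by the type $h(b,p,y,q)=p'$. This relation is functional, and the normalisation relates the two reflexivities. The total map $\mathsf{Tm}(\sum_b a=b)\to\sum_y(x=y)$ is a unit. By (4), so is each $\mathsf{Tm}(a=b)\to(x=y)$.

For $\mathsf J$, let $D'\simeq D$ be the type of tuples that also contain a related $p'$, with base point $z_0'$. Take related motives and base cases, and let $C$ be the semantic motive. For $z:D'$, let $M(z)$ be the type of witnesses relating the syntactic and semantic eliminators at $z$. We need a section of $M$ whose value at $z_0'$ is strictly the given witness.

The type $M(z)$ is equivalent to an identity type in $C(y,p')$. Transport identifies $C(y,p')$ with the modal type $C(x,\mathsf{refl})$. So $M(z)\simeq(fz=gz)$ for two maps $f,g:D'\to C(x,\mathsf{refl})$, both homotopic to constants. Hence $M$ is equivalent to a constant family, and has a section with the required value up to homotopy. In the generic context, $z_0'$ is a split monomorphism. The covering homotopy extension property corrects the section to have that value strictly.

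*Universes.* Relate $A:\mathsf{Ty}_i$ to $X:\mathsf W_i$ by the strict subtype $\{R\mid R:A\rhd X\}$. By univalence of $\mathsf V_i$, this is equivalent to the type of units $\mathsf{Tm}(A)\to X$. So the relation is functional, with map $A\mapsto\bigcirc\mathsf{Tm}(A)$.

Let $\zeta:\mathsf{Ty}_i\to Z$ be a unit. Let $E:Z\to\mathsf V_i$ be the family of fibres of $\bigcirc\mathsf{Tm}(\sum_{A:\mathcal U_i}A)\to Z$. Lemma 5.2(c) gives units $\mathsf{Tm}(A)\to E(\zeta A)$. So our map is $E\circ\zeta$, and by Lemma 5.2(a), $E$ is a surjection onto $\mathsf W_i$.

The fibre of $E$ over $E(\zeta A)$ is $\sum_{z:Z}\big(E(\zeta A)\simeq E(z)\big)$. The type of equivalences is built from $\Pi$, $\Sigma$, and identity types. So the cases above give a unit into this fibre from $\mathsf{Tm}\big(\sum_{B:\mathcal U_i}A\simeq B\big)$. That syntactic type is provably contractible, by univalence. Hence the fibre is contractible, $E$ is an equivalence, and $E\circ\zeta$ is a unit. ∎

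### 5.3 Closure under Restrictions

The next lemma is the only place where ND is used.

**Lemma 5.4.** *For every tope $\phi$, there is a proposition $P\in\mathsf W_0$, implied by $\phi$, with the following property. Assuming $P$, the map $X\to X^\phi$ is an equivalence for all $i$ and all $X\in\mathsf W_i$.*

*Proof.* Work at a stage $c=(\Xi\mid\Phi\mid\Gamma)$, with $\phi$ a tope in the variables $t$ of $\Xi$. Let $Q$ be the syntactic proposition $[\phi](\iota t)$, and put $P:=\bigcirc\mathsf{Tm}(Q)$. Under $\phi$ there is a term of $Q$, so $\phi$ implies $P$.

If $P$ is inhabited at a stage, then $Q$ has a term there by Lemma 5.2(a). Then $Q$ is provably contractible, so $P$ is contractible there. Thus $P$ is a proposition.

The remaining claim can be checked stagewise. So let $Q$ have a term over $c$, and let $X=\bigcirc\mathsf{Tm}(A)$ for a type $A$ over $c$. The map $X(c)\to X^\phi(c)$ restricts sections from $Nc$ to $N(c.\phi)$. With $C(t):=\prod_\Gamma A$, the syntactic restriction factors as

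$$\textstyle\prod_{t\mid\Phi}C(t)\ \to\ \prod_{t\mid\Phi}\big(Q\to C(t)\big)\ \to\ \prod_{t\mid\Phi\wedge\phi}C(t).$$

The first map is an equivalence because $Q$ is contractible under $\Gamma$. The second is one by Corollary 3.7(2). Lemma 5.2(d) concludes. ∎

**Proposition 5.5.** *The $\mathsf W_i$ form a closed system.*

*Proof.* Each closure claim is a mere proposition. By Lemma 5.2(a), every element of a related type is merely related to a term. So we may assume that the semantic arguments of a former are related to syntactic ones.

For example, let $X\in\mathsf W_i$ and $Y:X\to\mathsf W_j$, and choose $A\rhd X$. Then $(A\to\mathcal U_j)\rhd(X\to\mathsf W_j)$, so $Y$ is merely related to a syntactic family. Lemma 5.3 thus gives closure under $\Pi$ and $\Sigma$. The same argument gives closure under unit and identity types and products over $I^n$. That lemma also gives $\mathsf W_i\in\mathsf W_{i+1}$.

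Now let $X:\phi\to\mathsf W_i$, and take $P$ from Lemma 5.4. Applying the lemma to the type $\mathsf W_i\in\mathsf W_{i+1}$ gives $\hat X:P\to\mathsf W_i$, identified with $X$ under $\phi$. Applying it again to each $\hat X(p)$ gives

$$\textstyle\prod_\phi X\ \simeq\ \prod_\phi\prod_{p:P}\hat X(p)\ \simeq\ \prod_{p:P}\hat X(p)^\phi\ \simeq\ \prod_{p:P}\hat X(p)\ \in\ \mathsf W_i .$$

A shape-$\Pi$ is a product of such types over $I^n$. A restriction is a homotopy fibre of $X\to X^\phi$, by Lemma 4.1. So both lie in $\mathsf W_i$. ∎

### 5.4 Proof of Theorem 5.1

We define the usual relational interpretation of $\mathrm{RSTT}^+ +\mathrm{ND}$.

- A context $e$ receives an object $e^m$ of $\mathcal E$ and a span $Ne\leftarrow e^r\to e^m$, all over the shape of $e$.
- A type $A:\mathcal U_i$ receives $A^m:e^m\to\mathsf W_i$ and a relation $A^r:A\rhd A^m$ over $e^r$.
- A term $a:A$ receives a section $a^m$ of $A^m$ and a section of $A^r(a,a^m)$.

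Extending a context by $A$ extends its three objects by $\mathsf{Tm}(A)$, by $A^m$, and by the type of related pairs.

Lemma 5.3 interprets the formers and their equations. By the choice of relation on universes, terms of $\mathcal U_i$ receive the same data as types. The tope rules hold because disjunctions are unions of subobjects, over which maps glue strictly. For a postulate $k:A$, the closed type $\sum_xA^r(k,x)$ is contractible, and we choose a global element of it.

The components $(-)^m$ are the compositional interpretation in the closed system $\mathsf W$. In particular, they supply the sections that Theorem 4.2 needs.

Suppose that $\mathrm{Rzk}^+$ inhabits $\tau T$. Abstracting over the context, we may assume $T$ is closed. Theorem 4.2 gives a global element of $T^m$. The unit $\mathsf{Tm}(T)\to T^m$ is surjective, which for presheaves means surjective on components at every stage. At the stage $\diamond$, this yields a closed term of $T$ in $\mathrm{RSTT}^+ +\mathrm{ND}$. Abstracting over the constant for ND gives a term of $\mathrm{ND}\to T$. ∎

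## 6 Directed Cell Attachments

Let $\phi\vdash\psi$ be topes over $\mathbf 2^n$. Let $X,K:\mathcal U_i$ with $i\ge1$, and let $a:K\to\prod_{t\mid\phi}X$. A *cell attachment* is a type $H:\mathcal U_i$ with constructors

$$\mathsf{inc}:X\to H,\qquad \mathsf{cell}:\textstyle\prod_{k:K}\langle\prod_{t\mid\psi}H\,|^\phi_{\mathsf{inc}(a\,k\,t)}\rangle .$$

For every family $C$ over $H$, composition with the constructors must be an equivalence

$$\textstyle\prod_HC\ \to\ \sum_{f:\prod_xC(\mathsf{inc}\,x)}\prod_k\langle\prod_{t\mid\psi}C(\mathsf{cell}\,k\,t)\,|^\phi_{f(a\,k\,t)}\rangle. \tag{5}$$

Iterated attachments present types by objects, arrows, triangles, and so on. A *strict* attachment has an eliminator that is a definitional section of (5).

**Theorem 6.1.** *Suppose the further postulates provide homotopy pushouts in each universe, with their universal property for all universes. Then $\mathrm{RSTT}^+ +\mathrm{ND}$ defines cell attachments. Theorem 5.1 remains true if $\mathrm{Rzk}^+$ is extended by fully annotated formers for strict cell attachments.*

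*Proof.* Extend $a$ to $\hat a:K\times|\phi|\to X$ by Theorem 3.6. Let $H$ be the pushout of $\hat a$ and $K\times|\phi|\to K\times|\psi|$.

Restrict the pushout cocone along $\iota$. For each $k$, this gives a point of the fibre of $\prod_\psi H\to\prod_\phi H$ over $\mathsf{inc}\circ a(k)$. By (1), $g\mapsto(g,\mathsf{refl})$ is an equivalence from the extension type to this fibre. Let $\mathsf{cell}(k)$ be the preimage of our point.

This equivalence commutes with postcomposition. So for constant $C$, the map (5) is the universal property of the pushout followed by Theorem 3.6. For general $C$, apply the constant case to $\sum_HC$ and to $H$, and take fibres over the identity of $H$.

For the second claim, interpret this construction in the model of Section 5, in the generic context. The constructors define a map $q:Q\to H$ from the strict pushout $Q$ of $X\leftarrow K\times\phi\to K\times\psi$. The target of (5) is the object of sections of $C$ over $Q$.

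The fibrewise power object $\mathcal PQ$ in the topos $\mathcal E$ is injective, hence trivially fibrant. Replace $H$ by the equivalent type $H\times\mathcal PQ$, and $q$ by the monomorphism $(q,\{-\})$. The new type lies in $\mathsf W_i$, and (5) is still an equivalence. So a section over $Q$ extends up to homotopy. The covering homotopy extension property, applied generically, makes the extension strict.

Appendix A covers the new formers in the same way as $\mathsf J$. So Section 5.4 applies unchanged. ∎

## 7 Related Work

**Simplicial type theories.** The closest work is [KSA26], which introduces the split formers, the subtyping, and $\tau$. Its conservativity theorem and conjecture concern theories without proper universes. Proposition 3.8 shows that conservativity fails with universes and resizing, and Theorem 5.1 measures the failure.

Weinberger [Wei22] proves strict stability for extension types along fixed shape inclusions. Buchholtz and Weinberger [BW23] add shapes as types and compare extension types with homotopy fibres. Corollary 3.7 obtains that comparison for defined types. Kraus [Kra26] goes in the other direction, defining extension types in two-level type theory; there, shapes are not assumed fibrant.

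**Operations that force sethood.** Lemma 3.1 is a relative of Taylor's theorem that a topological algebra with a majority operation has trivial homotopy groups [Tay77]. It is also related to type-theoretic arguments, due to Wärn and to Opršal, that a type with a semilattice or majority operation is a set. Those results start from a space or a type, whereas here the type has to be constructed. Fixed points of weakly constant maps are used in [KECA17]. The definition of $\mathbb I$ follows the usual impredicative construction of quotients.

**Conservativity and coherence.** Presheaves on syntax prove conservativity for two-level type theory [ACKS23]. Making syntax homotopy invariant is also the idea of Bocquet's strict Rezk completions [Boc23]. The formula in Appendix B is a form of the calculus of fractions for fibration categories [Cis19, Ch. 7]. The relational interpretation follows univalent parametricity [TTS18]. The compatibility relation of Appendix A adapts an idea from Howe's set-theoretic semantics of Nuprl [How96].

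## 8 Conclusion and Future Work

With univalent universes and resizing, the shape layer of RSTT determines a totally ordered set in its type layer. RSTT leaves open whether the endpoints of this set differ. Rzk proves that they do, and for concrete shapes this accounts for every additional RSTT theorem of Rzk.

Our results have limits. They concern stratified universes, whereas the implementation of Rzk has a universe that contains itself. They do not cover abstract cube and tope parameters: Lemma 3.1 uses the order, and shape induction uses concrete topes. Recursive types enter only as postulates. We do not know whether resizing can be removed from Theorem 3.4. None of the proofs has been mechanised, although Theorem 3.4 for a fixed $n$ needs no feature that Rzk lacks.

## Appendix A. Coherence of Subtyping

This appendix proves Theorem 4.2. We give each semantic element an untyped value, which lets us compare elements of different types.

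### A.1 Labelled Universes

Regard $\mathcal E$ as presheaves of sets on $\mathcal C\times\Delta$. By recursion on rank, a *value* at a stage $d$ is a function that assigns to each $\alpha:d'\to d$ a *head* at $d'$. A head at $d'$ has one of three forms:

- $\mathsf{atom}(s)$, for a set $s$;
- $\mathsf{pair}(v_1,v_2)$, for values at $d'$;
- $\mathsf{fun}(F)$, for a set $F$ of pairs of values at $d'$.

Values restrict by precomposition. Two values are *compatible*, written $v\sim w$, if their heads match at every $\alpha$. Heads match when they have the same form and the following holds:

- atoms are equal;
- pairs have compatible components;
- for $\mathsf{fun}(F)$ and $\mathsf{fun}(F')$, whenever $(a,b)\in F$, $(a',b')\in F'$, and $a\sim a'$, we have $b\sim b'$.

Compatibility is symmetric and stable under restriction.

A *labelling* of $X\to G$ is a natural assignment $\nu$ of values to the elements of $X$, such that elements of the same fibre are compatible exactly when they are equal. A natural assignment amounts to an arbitrary choice of heads $h(x)$, by $\nu(x)(\alpha)=h(x\alpha)$.

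*A labelling over a subobject $G'\subseteq G$ extends to $G$.* Keep the heads over $G'$. Give the other elements atomic heads, distinct within each fibre. Every head matches itself, and distinct elements of a new fibre fail to match at the identity.

Let $\mathsf V_i$ classify a code in Shulman's $\kappa_i$-universe together with a labelling by values of rank below $\kappa_i$. By the extension property, forgetting the labelling is a trivial fibration. So $\mathsf V_i$ is fibrant and univalent, and classifies the same fibrations.

We label the formers generically, as follows.

- A pair $(x,y)$ has head $\mathsf{pair}(\nu x,\nu y)$.
- A function $f$ has head $\mathsf{fun}\{(\nu x,\nu(fx))\}$, where $x$ ranges over its domain at that stage.
- Functions on shapes are labelled likewise, a point $t$ having head $\mathsf{atom}(t)$.
- A restriction inherits the labels of its underlying type. By realignment, we choose its code to be that of the underlying type where the tope is $\bot$.
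- All other types have atomic heads. The atoms of $\mathsf W_i$ also record $i$.

Each of these is a labelling. For instance, two functions in the same fibre are compatible exactly when all their restrictions agree on all arguments.

Write $y\sqsubseteq x$ if, after any restriction, every value compatible with $\nu x$ is compatible with $\nu y$. This is a preorder. We extend it pointwise to sections.

### A.2 Evaluation

A *semantic context* is an object $G$ with a map to $I^n$ for each cube variable, and a type $G\to\mathsf W_i$ with a section for each term variable. We define a relation $G\vDash M\Downarrow x:X$ on raw terms $M$ inductively.

Each constructor has one clause, which is its typing rule read in the model. For example:

- if $G.X\vDash M\Downarrow y:Y$, then $G\vDash\lambda z.M\Downarrow\lambda y:\prod_XY$;
- if $M\Downarrow f:\prod_XY$ and $M'\Downarrow x:X$, then $M\,M'\Downarrow fx:Y(x)$;
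- if $A\Downarrow X:\mathsf W_i$ and $G.X\vDash B\Downarrow Y:\mathsf W_j$, then $\prod_{z:A}B\Downarrow\prod_XY:\mathsf W_{\max(i,j)}$;
- a $\mathsf{rec}_\vee$ evaluates to $x$ if its topes cover $G$ and its branches evaluate to the restrictions of $x$.

There is one further clause, for *subsumption*: if $M\Downarrow x:X$, and $y:Y$ satisfies $y\sqsubseteq x$, then $M\Downarrow y:Y$.

All operations and the order $\sqsubseteq$ are stable under pullback. By induction, evaluation is therefore stable under pullback, and under replacing variables by terms that evaluate to their sections.

**Lemma A.1.** *Let $G\vDash M\Downarrow x:X$ and $G'\vDash M\Downarrow x':X'$. Let $\gamma\in G$ and $\gamma'\in G'$ be elements at the same stage that give equal points to the cube variables and compatible values to the term variables. Then $\nu(x\gamma)\sim\nu(x'\gamma')$.*

*Proof.* We induct on the total size of the two evaluations. If either ends in subsumption, use the induction hypothesis and the definition of $\sqsubseteq$. Otherwise both end in the clause for the outer constructor of $M$.

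Variables are covered by the assumption. Pairs, projections, and applications follow from the definition of matching heads.

For an abstraction, restrict $\gamma$ and $\gamma'$ along any $\alpha$, and extend them by compatible arguments. The induction hypothesis says that the results are compatible. This is the matching condition for functions.

For $\mathsf{rec}_\vee$, unions of subobjects are pointwise, so one branch tope holds at both $\gamma$ and $\gamma'$. Use the hypothesis for that branch. For $\mathsf{rec}_\bot$, there is no $\gamma$.

All remaining constructors, including the type formers, are fully annotated. Treat their arguments in order. Compatible elements of universes have the same level and are equal. Each later argument then lies in the same type on both sides, so compatibility makes it equal too. Under a binder, apply this after every restriction, extending both environments by the same element. The two outputs are therefore the same element of the same labelled type. ∎

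Taking $G=G'$ and $\gamma=\gamma'$ gives *uniqueness*. A raw type evaluates to at most one code, and a term evaluates to at most one section of a given type.

### A.3 Proof of Theorem 4.2

Say that $G$ *models* $\Xi\mid\Phi\mid\Gamma$ if $\Phi$ holds on $G$ and, for each $z:A$ in $\Gamma$, the type $A$ evaluates to a code at which $z$ evaluates. We prove the following by induction on derivations, for every $G$ that models the context.

- If $M:A$, then $A\Downarrow X$ and $M\Downarrow x:X$ for some $X$ and $x$.
- If $M\equiv M':A$, then both sides evaluate to the same section.
- If $A<:B$, then $A\Downarrow X$ and $B\Downarrow Y$, and there is a *coercion*: a map $c:X\to Y$ over $G$ with $c(x)\sqsubseteq x$ for all $x$.

Uniqueness makes the evaluations obtained from different premises agree. So each formation, introduction, and elimination rule follows from its clause. Each equation follows from the same equation in the model, using substitution for $\beta$. Case splits hold because maps out of a union glue uniquely. Introducing a restriction does not change values, so it is an instance of the subsumption clause. So is the subsumption rule, by the third statement.

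It remains to construct the coercions. They are unique: from $\nu x\sim\nu x$ we get $\nu(cx)\sim\nu x$, and then $\nu(cx)\sim\nu(c'x)$.

Conversion and transitivity use identities and composites. Dropping a restriction uses the inclusion. Weakening a restriction uses the coercion of the underlying types, which respects the boundaries by uniqueness of evaluation. For $\Sigma$-types, coerce componentwise. For a case split, the branch coercions agree on the overlap by uniqueness, so they glue.

For $\Pi$-types, let $c_1:X'\to X$ be the domain coercion, and let the source codomain evaluate to $Y$ over $X$. By substitution and uniqueness, it evaluates to $Y\circ c_1$ over $X'$. With $c_2$ the codomain coercion, put $c(f):=c_2\circ f\circ c_1$.

Suppose $\nu f\sim v$. At any restriction, let $(a,b)$ belong to the head of $v$, and let $\nu x'\sim a$. Then, in turn,

$$\nu(c_1x')\sim a,\qquad \nu(f(c_1x'))\sim b,\qquad \nu(c(f)(x'))\sim b .$$

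So $c(f)\sqsubseteq f$. The shape-$\Pi$ is the same, with $c_1$ the inclusion of shapes.

Finally, induction on annotated $\mathrm{RSTT}^+$ terms shows that $\tau M$ evaluates to the compositional interpretation of $M$. Application of an extension type uses one subsumption to drop the restriction. ∎

## Appendix B. Computing the Modality

This appendix proves Lemma 5.2. All its claims can be checked over representables. A type over $c\in\mathcal C$ is a presheaf of spaces $F$ on $\mathcal C/c$. It is modal exactly when $F(d)\to F(d.K)$ is an equivalence for all $d\to c$ and all provably contractible $K$ over $d$.

For $e\in\mathcal T$, let $\mathcal K(e)$ be the category of provably contractible types over $e$, at any level, and functions between them. It has a terminal object $1$. Define

$$LF(d):=\operatorname*{hocolim}_{K\in\mathcal K(d)^{op}}F(d.K),$$

and let $\alpha:F\to LF$ be the inclusion at $K=1$. We use one cofinality principle repeatedly: *precomposing a presheaf with a left adjoint does not change its homotopy colimit.*

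**The map $\alpha$ is the unit of $\bigcirc$.** If $F$ is modal, the diagram is constant on a contractible category, so $\alpha$ is an equivalence.

Next, $LF$ is always modal. For $K\in\mathcal K(d)$, the functor $\sum_K:\mathcal K(d.K)\to\mathcal K(d)$ is left adjoint to weakening. So it induces an equivalence $LF(d.K)\to LF(d)$. The composite $LF(d)\to LF(d.K)\to LF(d)$ is induced by $K\times-$. The projections $K\times K'\to K'$ make it homotopic to the identity. Hence $LF(d)\to LF(d.K)$ is an equivalence, and so is $\alpha_{LF}$.

The space $LLF(d)$ is a homotopy colimit over pairs $(K,K')$ with $K'\in\mathcal K(d.K)$. The functor $(K,K')\mapsto\sum_KK'$ induces a map $LLF(d)\to LF(d)$. This map is a retraction of both $\alpha_{LF}$ and $L\alpha$, so $L\alpha$ is an equivalence too. By [Lur09, Prop. 5.2.7.4], $\alpha$ is the reflection onto the modal presheaves.

**Part (a).** Every point of $LF(d)$ is connected to a point of some $F(d.K)$. A term $1\to K$ connects it to a point of $F(d)$.

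**Part (b), for types.** We have $(\prod_{\mathsf{Tm}(A)}F)(d)=F(d.A)$. By function extensionality, weakening $\mathcal K(d)\to\mathcal K(d.A)$ has the right adjoint $\prod_A$. Cofinality gives $L\prod_{\mathsf{Tm}(A)}F\simeq\prod_{\mathsf{Tm}(A)}LF$, naturally and compatibly with $\alpha$.

**Part (c).** For any $e\in\mathcal T$, let $\mathcal K(e)/A$ be the category of objects of $\mathcal K(e)$ with a function to $A$. Let $S_e(A)$ be its classifying space. For $e\in\mathcal C$, this is $L\mathsf{Tm}(A)(e)$.

Consider $\pi:\mathcal K(e)/\sum_AB\to\mathcal K(e)/A$. Its comma category over $k:K\to A$ is isomorphic to $\mathcal K(e)/\sum_{z:K}B(kz)$.

If $B$ is a family of contractible types, this comma category has a terminal object. Then $\pi$ is a weak equivalence by Quillen's Theorem A [Qui73]. Apply this to the first projection $\sum_{x,y:A}(x=y)\to A$. The two projections have a common section, so $S_e$ sends them to homotopic maps. Hence $S_e$ respects homotopy, and it inverts provable equivalences.

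For general $B$, the transition functors between comma categories are induced by provable equivalences. By Quillen's Theorem B, the comma category over $a:1\to A$ is the homotopy fibre of $\pi$. So

$$S_e(B(a))\to S_e(\textstyle\sum_AB)\to S_e(A) \tag{6}$$

is a fibre sequence. This proves (c).

**Part (d), and part (b) for shapes.** Weakening $\mathcal K(\diamond)\to\mathcal K(e)$ has the right adjoint $\prod_e$, by the two extensionality axioms. Cofinality gives

$$S_\diamond(\textstyle\prod_eA)\simeq S_e(A), \tag{7}$$

compatibly with restriction to topes.

We claim that the canonical map from $S_e(A)$ to the space of sections of $L\mathsf{Tm}(A)$ over $Ne$ is an equivalence. Use shape induction on the tope part of $e$. For a simplex, $Ne$ is representable and the claim is the Yoneda lemma. For $\bot$, both spaces are contractible.

For a disjunction, it suffices that both sides take the square of $\phi\vee\psi$, $\phi$, $\psi$, $\phi\wedge\psi$ to a homotopy pullback. Spaces of sections do, since a union of subobjects is a homotopy pushout. For the other side, pass to closed types by (7). By (1) and (6), the two parallel maps of the square have equivalent homotopy fibres over every point given by a term. Such points meet every component, by the argument for (a). This proves the claim.

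The claim and (7) prove (d), since $S_\diamond$ inverts provable equivalences.

Finally, let $d\times\psi$ extend $d$ by a variable of a fixed shape $\psi$. Weakening $\mathcal K(d)\to\mathcal K(d\times\psi)$ has the right adjoint $\prod_\psi$. Cofinality and the claim give

$$L\mathsf{Tm}(\textstyle\prod_\psi B)(d)\ \simeq\ S_{d\times\psi}(B)\ \simeq\ \big(\prod_\psi L\mathsf{Tm}(B)\big)(d),$$

naturally and compatibly with $\alpha$. This completes (b). ∎
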